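# Dimension-free node bounds for spatial branch-and-bound on regular, randomly perturbed separable problems with few coupling constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Restriction of the right-hand side can make spatial branch-and-bound algorithms terminate with exactly feasible points, but termination alone says little about problems with many variables. We consider separable non-convex problems with $n$ blocks of bounded dimension, uniformly bounded data and a fixed number of non-convex coupling inequalities. The blocks may be chosen adversarially and may contain integer variables. The linear cost coefficients are perturbed by independent noise of bounded density, and a quantitative linear independence constraint qualification is required at one globally minimal point. We combine exactly computed Lagrangian bounds, range reduction and a quadratic restriction of the right-hand side. We prove that $O(\log(1/\varepsilon))$ nodes then yield a certified, exactly feasible $\varepsilon$-optimal point, with a constant that does not depend on $n$. For every right-hand side this holds up to a prescribed failure probability plus $O(1/n)$. If the right-hand side also carries noise of order $n$, it holds for the expected node count, truncated at a value exponential in $n$. Without the cost perturbation $2^{\Omega(n)}$ nodes can be necessary, and without the constraint qualification $2^{\Omega(\sqrt n)}$.

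**Keywords** global optimization · branch-and-bound · upper bounding procedure · restriction of the right-hand side · range reduction · smoothed analysis

**Mathematics Subject Classification** 90C26 · 90C60

## 1 Introduction

This article is about the number of nodes that a spatial branch-and-bound algorithm needs for problems of the form

$$
\begin{aligned}
P(B):\quad \min_x\ & f(x):=\sum_{j=1}^n\big(f_j(x_j)+c_j^\top x_j\big)\\
\text{s.t.}\ & g(x):=\sum_{j=1}^n g_j(x_j)\le b,\\
& x\in E:=E_1\times\dots\times E_n ,
\end{aligned}
$$

with $b\in\mathbb R^m$, compact sets $E_j\subseteq[0,1]^d$ and the root box $B=[0,1]^{nd}$. No convexity is assumed. The sets $E_j$ may encode integrality and any number of local constraints. We regard $d$ and $m$ as fixed and $n$ as large, and we denote the globally minimal value by $v^*$. The task is to find a point that satisfies all constraints exactly, together with a lower bound for $v^*$ within $\varepsilon$ of its objective value. Spatial branch-and-bound was first proposed for separable problems [11].

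Exact feasibility makes even termination a delicate matter. Convergent upper bounding procedures are given in [12, 13, 16]. Kirst and Füllner [15] obtain a particularly simple one from the restriction of the right-hand side of Mitsos [17]. These results establish termination, but they do not say whether it happens soon enough to be useful in high dimension.

Estimates of the number of boxes come from the theory of the cluster problem [9, 14, 23]. They are local and take the optimal value as known. Moreover, the dimension appears in the exponent unless the relaxation error is below a threshold set by the local growth of the problem.

For linear binary programs more is known. Dey, Dubey and Molinaro [6] show that random packing instances with fixed $m$ have branch-and-bound trees of size polynomial in $n$ with good probability. Borst et al. [5] treat Gaussian data, and [7] treats random two-stage programs. These works are the closest to ours, and we borrow their idea of controlling the tree through a small duality gap and reduced costs. Their arguments count binary vectors. A continuous non-convex block may have near-ties at every length scale, so a different count is needed.

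We analyze an algorithm assembled from Lagrangian bounds [10], range reduction [18] and restriction of the right-hand side. In the spirit of smoothed analysis [3, 19], the data $f_j,g_j,E_j$ are arbitrary subject to uniform bounds, while the entries of $c$ are independent with bounded densities. We call an instance regular if one globally minimal point satisfies a quantitative linear independence constraint qualification (LICQ). When constraints are nearly active, this requires a positive fraction of the variables to be smooth and away from their bounds. With a constant $C$ that depends neither on $n$ nor on $\varepsilon\in(0,1]$, we prove the following.

- The algorithm terminates with an exactly feasible point on every regular instance (Proposition 1).
- For every $b$, outside an event of probability $\tau+C/n$, regular instances need at most $e^{C/\tau}\log_2(4/\varepsilon)$ nodes for all $\varepsilon$ simultaneously (Theorem 6).
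- If the entries of $b$ are also independent with densities at most $\psi/n$, the node count on regular instances, truncated at $e^{n/C}$, has expectation at most $C(1+\psi)^m\log_2(4/\varepsilon)$ (Theorem 7).
- Neither the cost perturbation nor regularity can be dropped, whichever rule is used to divide boxes (Proposition 8).

We are not aware of a published dimension-free node bound for problems with arbitrary non-convex blocks. No second-order condition is assumed, and the number of local minimal points of a block is not restricted.

It is known that smoothness can improve the Shapley–Folkman estimate [1] of the duality gap, see [4, 8, 22]. In our setting the root gap is $O(1/n)$, and the difficulty lies in closing it, which takes exponentially many nodes in the worst case. The upper bounds are central to our proof. On the relevant boxes of width $w$, restriction of the right-hand side gives feasible points with gap $O(w^2/n)$. Range reduction then shrinks every block that is not nearly tied at this accuracy. A maximal inequality shows that a block is nearly tied at *some* scale with probability only $O(1/n)$.

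Section 2 introduces the assumptions and the bounding procedures, and Sect. 3 states the algorithm. The node bounds are proved in Sect. 4, and the assumptions are discussed in Sect. 5. Section 6 contains final remarks.

We write $|\cdot|$ for the Euclidean and the spectral norm, $\|\cdot\|$ for the maximum norm, and $\mathbf 1$ for the vector of ones. Diameters refer to the maximum norm. Subscripts $j$ denote blocks, and superscripts denote components.

## 2 Preliminaries and assumptions

### 2.1 Data, perturbations and regularity

**Assumption 1** There is some $L\ge d$ such that the following holds for every $j$.

- We have $E_j=[0,1]^{d_j}\times E_j'$ with $0\le d_j\le d$ and a non-empty compact set $E_j'\subseteq[0,1]^{d-d_j}$. The first $d_j$ variables of the block are called *smooth*.
- The function $f_j$ is continuous with $|f_j|\le L$, and $|g_j(y)-g_j(z)|\le\|y-z\|$ on $E_j$.
- The derivatives $Df_j$ and $Dg_j$ with respect to the smooth variables exist and are $L$-Lipschitz on $E_j$ with respect to $\|\cdot\|$. Moreover, $|Df_j|\le L$.

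The Lipschitz constant one for $g_j$ is a matter of scaling. It implies $|Dg_j|\le1$.

**Assumption 2** The $nd$ entries of $c$ are independent random variables with values in $[-1,1]$ and densities bounded by $\phi$.

Each term $f_j(y)+c_j^\top y$ and its derivative are therefore bounded by $2L$.

**Definition 1** Let $0<\theta<1/2$, let $x^*$ be feasible, and put $I:=\{i\mid g^i(x^*)>b^i-\theta n\}$. Let $A_*$ be the submatrix of $Dg(x^*)$ formed by the rows in $I$ and the columns of the smooth variables with values in $[\theta,1-\theta]$. We call $x^*$ *$\theta$-regular* if

$$|A_*^\top a|^2\ge\theta n|a|^2\qquad\text{for all }a\in\mathbb R^I .$$

We fix $\theta$ and denote by $\mathcal R$ the event that $P(B)$ has a $\theta$-regular globally minimal point. On $\mathcal R$, the symbols $x^*$, $I$ and $A_*$ refer to one such point.

A *constant* is a positive number that depends only on $m,d,L,\theta,\phi$. The letter $C$ denotes constants that may change from line to line. "For large $n$" means that $n$ exceeds a constant.

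We shall repeatedly use least-norm steps. Let $A$ be a submatrix of $Dg(x)$ with $|A^\top a|^2\ge\gamma n|a|^2$ for all $a$, and put $A^+:=A^\top(AA^\top)^{-1}$. Then $p=A^+z$, extended by zeros, satisfies

$$Ap=z,\qquad |p|^2\le\frac{|z|^2}{\gamma n},\qquad |p_j|\le\frac{|z|}{\gamma n}\quad\text{for all }j. \tag{1}$$

### 2.2 Lagrangian lower bounds

Let $X=X_1\times\dots\times X_n\subseteq B$ be a box. A *mixture* on $X$ is a tuple $\mu$ of finitely supported probability measures $\mu_j$ on $X_j\cap E_j$. Functions are extended to mixtures by taking expectations. Block $j$ is *pure* if $\mu_j$ is a point mass, and *mixed* otherwise. We use the lower bound

$$\ell(X):=\min\{f(\mu)\mid \mu\text{ is a mixture on }X,\ g(\mu)\le b\},$$

with $\min\emptyset=+\infty$.

The Shapley–Folkman lemma [20] concerns the convex hull of a sum of sets in $\mathbb R^{m+1}$. It states that each of its points is a sum of points of the individual convex hulls, all but at most $m+1$ of which lie in the sets themselves. Hence every mixture can be replaced by one with the same values of $f$ and $g$ and at most $m+1$ mixed blocks.

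If $\ell(X)<\infty$, we select an optimal mixture $\mu$ of this kind and a *representative* $x$ with $x_j\in\operatorname{supp}\mu_j$. If the edges of $X$ have length at most $w$, then

$$|g(x)-g(\mu)|\le(m+1)w. \tag{2}$$

We define

$$\mathcal L_j(y,\lambda):=f_j(y)+c_j^\top y+\lambda^\top g_j(y),\qquad \mathcal L(x,\lambda):=\sum_j\mathcal L_j(x_j,\lambda)-\lambda^\top b .$$

A *multiplier* of $X$ is a vector $\lambda\ge0$ with $\ell(X)=\min_{X\cap E}\mathcal L(\cdot,\lambda)$. By convex duality, a multiplier exists if some mixture on $X$ is strictly feasible. The associated *reduced costs* are

$$r_j^X(y):=\mathcal L_j(y,\lambda)-\min_{X_j\cap E_j}\mathcal L_j(\cdot,\lambda).$$

Every mixture $\nu$ on $X$ with $g(\nu)\le b$ satisfies

$$\sum_j r_j^X(\nu_j)+\lambda^\top\big(b-g(\nu)\big)=f(\nu)-\ell(X), \tag{3}$$

and all terms on the left are non-negative. Taking $\nu=\mu$ gives

$$r_j^X(x_j)=0,\qquad \lambda^\top(b-g(\mu))=0,\qquad \mathcal L(x,\lambda)=\ell(X). \tag{4}$$

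### 2.3 Restriction of the right-hand side

Representatives are usually infeasible. In [15], feasible points come from replacing $b$ by $b-\delta\mathbf 1$, where $\delta$ is reduced geometrically. We need a rate, so we tie $\delta$ to the length of a correction step. For $x\in E$ consider the convex problem

$$
\begin{aligned}
RP(x):\quad\min_{p,\delta}\ & f(x)+Df(x)p+\delta\\
\text{s.t.}\ & g(x)+Dg(x)p\le b-\delta\mathbf 1,\qquad \tfrac L2|p|^2\le\delta,\qquad x+p\in B,
\end{aligned}
$$

where $p$ moves only smooth variables. This is the subproblem of the moving balls method [2].

By separability, the first-order Taylor remainders of $f$ and $g$ are at most $\frac L2|p|^2$. Thus, if $(p,\delta)$ is feasible for $RP(x)$, then $x+p$ is exactly feasible for $P(B)$, and $f(x+p)$ does not exceed the objective value of $(p,\delta)$.

## 3 Incorporation into a spatial branch-and-bound method

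Algorithm 1 proceeds in *levels* $w=1,\frac12,\frac14,\dots$. It uses $L$, but neither $\theta$ nor $\phi$.

---

**Algorithm 1** Branch-and-bound with range reduction and restricted upper bounds

**Input:** Tolerance $\varepsilon\in(0,1]$.

**Initialization:** Set $w=1$, $u=+\infty$ and $\mathcal X=\{B\}$.

**Step 1 (lower bounds).** For each $X\in\mathcal X$ compute $\ell(X)$. If it is finite, compute a representative $x$ and, if there is one, a multiplier.

**Step 2 (upper bounds).** Solve $RP(x)$ for each representative. Update the best known feasible point and its value $u$ with the resulting points $x+p$.

**Step 3 (fathoming).** Delete all boxes with $\ell(X)=+\infty$ or $\ell(X)>u$. If $\mathcal X=\emptyset$, stop and report infeasibility. If $u-\min_{X\in\mathcal X}\ell(X)\le\varepsilon$, stop and return the best known point.

**Step 4 (range reduction).** For each $X\in\mathcal X$ that has a multiplier, and each $j$, put
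$$Z_j(X):=\{y\in X_j\cap E_j\mid r_j^X(y)\le u-\ell(X)\}.$$
Enlarge the smallest box containing $Z_j(X)$ by $w/8$ on all sides, and intersect $X_j$ with the result.

**Step 5 (branching).** In each box, cut every edge longer than $w/2$ at the multiples of $w/2$ in its interior. Let $\mathcal X$ consist of all resulting boxes, halve $w$, and go to Step 1.

---

We denote by $N(\varepsilon)$ the total number of boxes treated in Step 1. A reduced box that is not cut counts as a new node. All subproblems are solved exactly, and ties are broken in any measurable way. The symbol $X$ always refers to a box before its reduction, and $X$ *survives* if it is not deleted in Step 3.

We record three properties of the method.

First, by (3), Step 4 removes no feasible point of value at most $u$. Every globally minimal point therefore lies in a surviving box at each level, and the output is correct.

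Second, all edges at level $w$ have length in $(0,w]$. An edge is cut into at most three pieces, so a box in which $k$ blocks are cut has at most $3^{dk}$ children.

Third, boxes can be identified by grid cells. A *cell* at level $w$ is a closed cube of the grid of mesh $w$ in $[0,1]^d$. For a surviving box $X$, choose a cell $Q_j(X)$ that contains $x_j$ and whose interior meets $X_j$. Let $S(X)$ be the set of blocks that were cut in some proper ancestor of $X$. Two different boxes $X,X'$ of one level lie on opposite sides of an earlier cut, which is a grid hyperplane. Hence

$$Q_j(X)\ne Q_j(X')\quad\text{for some }j\in S(X)\cap S(X'). \tag{5}$$

Termination does not require randomness.

**Proposition 1** *Let Assumption 1 hold, and let $P(B)$ have a $\theta$-regular globally minimal point. Then Algorithm 1 terminates with an exactly feasible $\varepsilon$-optimal point.*

*Proof* Suppose that it does not terminate. For small $t>0$ put $p=-tA_*^+\mathbf 1$ and $\delta=\frac L2|p|^2=O(t^2)$. This pair satisfies the restricted constraints of $RP(x^*)$ strictly, and the moved variables stay in $(0,1)$. It is therefore feasible for $RP(x)$ whenever $x\in E$ is close to $x^*$. The representatives of the boxes containing $x^*$ converge to $x^*$. Since $t$ is arbitrarily small, $u$ converges to $v^*$.

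Now take a box with the smallest lower bound at each level. Its representative satisfies $g(x)\le b+(m+1)w\mathbf 1$ by (2), and $f(x)-\ell(X)\to0$ by uniform continuity. All cluster points of these representatives are feasible. The smallest lower bound thus converges to $v^*$ as well, and the algorithm stops, a contradiction. □

## 4 Proof of the node bounds

Assumptions 1 and 2 hold throughout this section.

### 4.1 Near-ties in a single block

In this subsection, $F\subseteq[0,1]^d$ is non-empty and compact, $h:F\to\mathbb R$ is lower semicontinuous, and $H_c(y):=h(y)+c^\top y$ for $c\in\mathbb R^d$. Expectations refer to a vector $c$ with entries as in Assumption 2.

Let $\xi(c)$ be the lexicographically smallest minimal point of $H_c$, and let $Z(c,\eta)$ be the set of $\eta$-minimal points. With the unit vectors $e_k$ we put

$$\omega(c,t):=\max_{1\le k\le d}\big(\xi^k(c-te_k)-\xi^k(c+te_k)\big).$$

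We call $c$ *$\kappa$-flat* for $h$ if $\operatorname{diam}Z(c,\kappa s^2)\ge s$ for some $s>0$. Part (c) of the next lemma is an instance of the Hardy–Littlewood maximal inequality, and it covers all scales $s$ at once.

**Lemma 2** *For $t,\kappa>0$ and $\eta\ge0$ the following holds.*

(a) $\operatorname{diam}Z(c,\eta)\le\omega(c,t)+2\eta/t$.

(b) $\mathbb E\,\omega(c,t)\le2d\phi t$.

(c) *The $\kappa$-flat vectors in $[-2,2]^d$ lie in a Borel set of volume at most $C\kappa$.*

*Proof* Let $y\in Z(c,\eta)$ and $z=\xi(c-te_k)$. Minimality of $z$ gives $t(y^k-z^k)\le H_c(y)-H_c(z)\le\eta$. In the same way, $y^k\ge\xi^k(c+te_k)-\eta/t$. This proves (a).

Adding the optimality inequalities for two cost vectors shows that $\xi^k$ is non-increasing along every line in direction $e_k$. Its values lie in $[0,1]$. The integral of $\xi^k(c-te_k)-\xi^k(c+te_k)$ over such a line is therefore at most $2t$. Summing over $k$ gives (b).

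If $c$ is $\kappa$-flat at scale $s$, then (a) with $t=8\kappa s$ yields $\omega(c,t)\ge3s/4>t/(16\kappa)$. By monotonicity, the inequality $\omega(c,t)>t/(16\kappa)$ also holds for some rational $t>0$. This condition defines a Borel set.

Fix $k$ and a line in direction $e_k$. Consider the intervals on which $\xi^k$ drops by more than $t/(16\kappa)$, where $t$ is the radius of the interval. The radii of any disjoint family of them sum to at most $16\kappa$. By Vitali's covering lemma, their centers form a set of length at most $160\kappa$. Integrating over the lines and summing over $k$ proves (c). □

We also need to count the cells in which a near-tie can occur. Given $w$ and $\kappa$, a cell $Q$ is called *ambiguous* for $H_c$ if there are $x\in Q\cap F$ and $y\in F$ with

$$H_c(z)\ge H_c(x)-\kappa\,(w+\|z-x\|)^2\quad\text{for all }z\in F, \tag{6}$$

$$\|y-x\|\ge w/8,\qquad H_c(y)\le H_c(x)+\kappa\|y-x\|^2 . \tag{7}$$

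**Lemma 3** *Let $h$ be continuous and $0<\kappa\le1/8$. At every level $w$, the expected number of ambiguous cells is at most $C\kappa$.*

*Proof* Put $\hat h(z):=h(z)+4\kappa|z|^2$, and let $\hat\xi$ be the associated map of minimal points. Suppose that the cell $Q$ with lower corner $q$ is ambiguous, and put $\hat c:=c-8\kappa q\in[-2,2]^d$. Up to a term independent of $z$, the function $\hat H(z):=\hat h(z)+\hat c^\top z$ equals $H_c(z)+4\kappa|z-q|^2$.

We have $(w+\|z-x\|)^2\le8w^2+2|z-q|^2$ and $|x-q|^2\le dw^2$. Thus (6) gives

$$\hat H(z)-\hat H(x)\ge2\kappa|z-q|^2-12d\kappa w^2\qquad\text{for all }z\in F .$$

Consequently, $x$ is $12d\kappa w^2$-minimal for $\hat H$, and

$$|\hat\xi(\hat c)-q|\le\sqrt{6d}\,w . \tag{8}$$

Put $s=\|y-x\|$. Then $w\le8s$ and $|y-q|^2\le81ds^2$, so (7) gives $\hat H(y)\le\hat H(x)+325d\kappa s^2$. Both $x$ and $y$ are therefore $1100d\kappa s^2$-minimal. Hence $\hat c$ is $1100d\kappa$-flat for $\hat h$.

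Let $G$ be the corresponding set from Lemma 2(c). It does not depend on $Q$. For fixed $Q$ the map $c\mapsto\hat c$ is a translation. The probability that $Q$ is ambiguous is thus at most $\phi^d$ times the volume of the set of $\hat c\in G$ that satisfy (8). Each $\hat c$ satisfies (8) for at most $(2\sqrt{6d}+1)^d$ corners $q$. Summation over the cells completes the proof. □

### 4.2 Convergence of upper bounds and multipliers

Regularity is assumed only at $x^*$. The next lemma allows us to transfer it to the representatives. From now on, $\rho:=\theta/(12L)$.

**Lemma 4** *There is an event $\mathcal T$, determined by $c$ and of probability at least $1-Ce^{-\rho^2n/2}$, such that the following holds on $\mathcal R\cap\mathcal T$ for large $n$. The box $B$ has a multiplier. For every box $X$ with $\ell(X)\le\ell(B)+1$, all but at most $2\rho n$ blocks are pure and satisfy $\|x_j-x_j^*\|\le\rho$.*

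*Proof* We first construct a Slater point. Put $\sigma:=\theta^2/(4Lm)$ and $p:=-2\sigma nA_*^+\mathbf 1$. By (1), $|p_j|\le\theta/2$ and $\frac L2|p|^2\le\sigma n$. In passing from $x^*$ to $\tilde x:=x^*+p\in E$, the constraint values in $I$ decrease by at least $\sigma n$, and the others increase by at most $\theta n/2$. Hence $g(\tilde x)\le b-\sigma n\mathbf 1$. Thus $B$ has a multiplier $\lambda_B$, and (3) with $\nu=\tilde x$ gives $|\lambda_B|\le4L/\sigma$.

Next, we bound the root gap by restricting the right-hand side before rounding, as in [21]. Combine an optimal mixture on $B$ with $\tilde x$, giving $\tilde x$ the weight $(m+1)/(\sigma n)$. The result is feasible for the right-hand side $b-(m+1)\mathbf 1$ and has value at most $\ell(B)+4L(m+1)/\sigma$. Apply the Shapley–Folkman lemma and pass to a representative. It is feasible for $P(B)$, and the value rises by at most $4L(m+1)$. Therefore

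$$v^*-\ell(B)\le\Gamma:=8L(m+1)/\sigma .$$

By (3), $\sum_jr_j^B(x_j^*)\le\Gamma$. Likewise, the values $r_j^B(x_j)$ of the pure blocks of $X$ sum to at most one.

Put $\eta:=\rho^3/(32d\phi)$. Call block $j$ *wide* at $\lambda$ if the set of $\eta$-minimal points of $\mathcal L_j(\cdot,\lambda)$ on $E_j$ has diameter larger than $\rho$. For fixed $\lambda$ these events are independent. Each has probability at most $\rho/2$, by Lemma 2(a),(b) with $t=4\eta/\rho$ and Markov's inequality.

Fix a finite $\eta/2$-net of the ball $|\lambda|\le4L/\sigma$. Let $\mathcal T$ be the event that at most $\rho n$ blocks are wide at each point of the net. Hoeffding's inequality gives the stated probability.

If $r_j^B(y)\le\eta/2$, then $y$ is $\eta$-minimal at the net point nearest to $\lambda_B$. The number of blocks that violate the assertion is thus at most $\rho n+2(\Gamma+1)/\eta+m+1$. For large $n$ this is at most $2\rho n$. □

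We call a level *tame* if every box generated up to and including this level satisfies $\#S(X)\le\rho n$. In the next lemma, $u$ is the upper bound after Step 2 of the level considered.

**Lemma 5** *There are constants $\Lambda$ and $K_0$ such that, with $K:=K_0/n$, the following holds on $\mathcal R\cap\mathcal T$ for large $n$. Every surviving box $X$ of a tame level $w$ has a multiplier, and its representative $x$ and multiplier $\lambda$ have these properties.*

(a) *$|\lambda|\le\Lambda$, and $\lambda^i=0$ for $i\notin I$.*

(b) *For every $j$ and $y\in E_j$ there is a feasible point $z$ with $z_j=y$ and*
$$f(z)\le\ell(X)+\mathcal L_j(y,\lambda)-\mathcal L_j(x_j,\lambda)+K(w+\|y-x_j\|)^2 .$$

(c) *$u\le\ell(X)+Kw^2$ and $u\le v^*+Kw^2$.*

(d) *If $Y$ is an ancestor of $X$ at level $W$ with multiplier $\lambda_Y$, then $|\lambda-\lambda_Y|\le2KW$.*

*Proof* We put

$$\Lambda:=3L/\sqrt\theta,\qquad K_0:=4L(m+1)^2(1+m\Lambda)/\theta ,$$

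take $n\ge K_0$, and use induction over the levels. Let $\mu$ be the selected optimal mixture on $X$.

*Room to move.* Let $Y$ be a proper ancestor at level $W$, and let $u_Y$ be the upper bound at that level. We have $\ell(X)\le u\le u_Y$. By (3) and the induction hypothesis,

$$\sum_jr_j^Y(\mu_j)\le\ell(X)-\ell(Y)\le u_Y-\ell(Y)\le KW^2 . \tag{9}$$

Hence $x_j\in Z_j(Y)$ for every pure block $j$. The margin in Step 4 now gives the following by induction along the path from $B$ to $X$. If $j\notin S(X)$ is pure, then every box $Y$ on this path, including $X$, satisfies

$$\{y\in[0,1]^d\mid\|y-x_j\|\le W/4\}\subseteq Y_j , \tag{10}$$

where $W$ is the level of $Y$.

*Regularity at $x$.* Lemma 4 applies to $X$, trivially for $X=B$ and otherwise by (9) with $Y=B$. Fix any block $j_0$. Take the submatrix of $Dg(x)$ with the same rows and columns as $A_*$. Delete the columns belonging to the exceptional blocks of Lemma 4, to $S(X)$ and to $j_0$, and call the result $A$.

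At most $4\rho n$ blocks are deleted. For a unit vector $a$, each block contributes at most one to $|A_*^\top a|^2$, and the contribution of a retained block changes by at most $2L\rho$. Thus

$$|A^\top a|^2\ge(\theta-4\rho-2L\rho)n\ge\theta n/2,$$

and (1) holds with $\gamma=\theta/2$. The variables of $A$ belong to pure blocks, take values in $[\theta/2,1-\theta/2]$, and by (10) are not at a bound of $X$.

Moreover, $|g(x)-g(x^*)|\le3\rho n\le\theta n/4$. The constraints outside $I$ therefore have slack at least $3\theta n/4$ at $x$. All changes of constraint values below are bounded by constants, so these constraints remain strictly satisfied for large $n$.

*Proof of (a).* Shifting the pure blocks of $\mu$ by $-tA^+\mathbf 1$ gives a strictly feasible mixture on $X$ for small $t>0$. Hence a multiplier exists. By (4), it vanishes outside $I$, and the partial derivatives of $\mathcal L(\cdot,\lambda)$ at $x$ vanish for the variables of $A$. This gives $\theta n|\lambda|^2/2\le4L^2n$, and (a) follows.

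*Proof of (b) and (c).* Take $j_0=j$, and let $x'$ be $x$ with $x_j$ replaced by $y$. Put

$$\beta:=(m+1)(w+\|y-x_j\|),\qquad \delta:=\frac{4L\beta^2}{\theta n},\qquad \zeta:=\big(g(\mu)-g(x')-\delta\mathbf 1\big)^{I},\qquad p:=A^+\zeta ,$$

where the superscript $I$ selects the components in $I$. By (2), $|g(\mu)-g(x')|\le\beta\le2(m+1)$. For large $n$ we thus have $|\zeta|\le2\beta$, and (1) gives $\frac L2|p|^2\le\delta$ and $\|p\|\le\theta/2$.

In the rows $I$, the vector $g(x')+Dg(x')p$ equals $g(\mu)-\delta\mathbf 1$. Hence $(p,\delta)$ is feasible for $RP(x')$. Stationarity gives

$$Df(x')p=-\lambda^\top\big(g(\mu)-g(x')-\delta\mathbf 1\big).$$

By (4), the objective value of $(p,\delta)$ is therefore

$$\mathcal L(x',\lambda)+\delta(1+\lambda^\top\mathbf 1)\le\ell(X)+\mathcal L_j(y,\lambda)-\mathcal L_j(x_j,\lambda)+K(w+\|y-x_j\|)^2 .$$

The point $z=x'+p$ proves (b). For $y=x_j$, the problem $RP(x')$ is the one solved in Step 2, which gives the first inequality in (c). The second follows by applying the first to a surviving box that contains $x^*$.

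*Proof of (d).* Suppose that $\Delta:=\lambda_Y-\lambda\ne0$. By (a), $\Delta$ vanishes outside $I$. Put $p:=-WA^+\Delta^I/|\Delta|$. By (1), $|p|^2\le2W^2/(\theta n)$ and, for large $n$, $\|p\|\le\min\{W/4,\theta/2\}$. By (10), shifting the pure blocks of $\mu$ by $p$ gives a mixture $\mu'$ on $Y$. Taylor's theorem and stationarity for $\lambda$ yield

$$
\begin{aligned}
\ell(Y)\le\mathcal L(\mu',\lambda_Y)&\le\mathcal L(\mu,\lambda_Y)+\Delta^\top Dg(x)p+\tfrac L2(1+\Lambda)|p|^2\\
&\le\ell(X)-W|\Delta|+KW^2 .
\end{aligned}
$$

Together with (9), this proves (d). □

As long as the levels are tame, (c) and $K\le1$ show that the algorithm stops once $w^2\le\varepsilon$. It then uses at most

$$k_\varepsilon:=1+\big\lceil\tfrac12\log_2(1/\varepsilon)\big\rceil\le\log_2(4/\varepsilon) \tag{11}$$

levels. It remains to establish tameness and to count the boxes of each level.

### 4.3 Counting the boxes

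The first main result needs no randomness in the constraints.

**Theorem 6** *Let Assumptions 1 and 2 hold. There is a constant $C=C(m,d,L,\theta,\phi)$ such that for all $n$, all $b\in\mathbb R^m$ and all $\tau\in(0,1)$,*

$$\mathbb P\Big(\mathcal R\text{ holds and }N(\varepsilon)>e^{C/\tau}\log_2(4/\varepsilon)\text{ for some }\varepsilon\in(0,1]\Big)\le\tau+\frac Cn .$$

*Proof* We may assume that $n$ is large and that the feasible set, which does not depend on $c$, is non-empty. Define

$$\kappa_j:=\inf\left\{\frac{\max\{f(z),f(z')\}-v^*}{\|z_j-z_j'\|^2}\ \middle|\ z,z'\text{ feasible},\ z_j\ne z_j'\right\},$$

with $\inf\emptyset=+\infty$. Condition on the costs of all other blocks. The function

$$h(y):=\min\{f(z)-c_j^\top y\mid z\text{ feasible},\ z_j=y\}$$

is lower semicontinuous on a compact set and does not depend on $c_j$. If $\kappa_j<\kappa$, then $c_j$ is $\kappa$-flat for $h$. Lemma 2(c) thus gives $\mathbb P(\kappa_j<\kappa)\le C\kappa$.

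We put

$$R_j:=\sqrt{80K/\kappa_j},\qquad J:=\{j\mid R_j>1\},\qquad \Psi:=\sum_{j\in J}\log(9R_j).$$

Then $\mathbb P(R_j>t)\le CK/t^2$, and therefore

$$\mathbb E\,\Psi=\sum_j\Big(\log9\cdot\mathbb P(R_j>1)+\int_1^\infty\mathbb P(R_j>t)\frac{dt}t\Big)\le CKn=CK_0 .$$

Consider the event $\mathcal R\cap\mathcal T\cap\{\Psi\le\rho n\}$, on which $\#J\le\rho n$. Let $X$ survive at a tame level $w$. By Lemma 5(b),(c), every $y\in Z_j(X)$ is the $j$-th block of a feasible point of value at most $u+4Kw^2\le v^*+5Kw^2$.

If block $j$ is cut, then $Z_j(X)$ has diameter larger than $w/4$. This forces $\kappa_j<80K$, so $j\in J$. By induction, only blocks in $J$ are ever cut, and all levels are tame.

Since $x_j\in Z_j(X)$, comparison with $x^*$ also gives $\|x_j-x_j^*\|\le R_jw/4$. For $j\in J$ this leaves at most $(3R_j)^d$ possibilities for $Q_j(X)$. By (5), at most $\prod_{j\in J}(3R_j)^d$ boxes survive at each level, and each has at most $3^{d\,\#J}$ children. Every level thus has at most $e^{d\Psi}$ boxes. With (11),

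$$N(\varepsilon)\le e^{d\Psi}\log_2(4/\varepsilon)\qquad\text{for all }\varepsilon\in(0,1].$$

For a suitable $C$, Markov's inequality gives $\mathbb P(d\Psi>C/\tau)\le\tau$. The event $\{\Psi>\rho n\}$ and the complement of $\mathcal T$ together have probability at most $C/n$. □

The variables $\kappa_j$ are dependent, which is the reason for the factor $e^{C/\tau}$. With a random right-hand side we can instead sum over the possible multipliers. For each fixed multiplier the blocks are independent.

**Theorem 7** *Let Assumptions 1 and 2 hold. Let the entries of $b$ be independent of each other and of $c$, with densities bounded by $\psi/n$. There is a constant $C=C(m,d,L,\theta,\phi)$ such that for all $n$ and all $\varepsilon\in(0,1]$,*

$$\mathbb E\Big[1_{\mathcal R}\cdot\min\big\{N(\varepsilon),\,e^{n/C}\big\}\Big]\le C(1+\psi)^m\log_2(4/\varepsilon).$$

*Proof* By enlarging $C$ we may assume that $n$ is large. We attach a signature to every surviving box and then count signatures without reference to the algorithm.

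*Marked blocks.* On $\mathcal R\cap\mathcal T$, let $X$ survive at a tame level $w$, with data $\mu,x,\lambda$. Call block $j$ *marked* if there is some $y\in E_j$ with

$$\|y-x_j\|\ge w/8,\qquad \mathcal L_j(y,\lambda)\le\mathcal L_j(x_j,\lambda)+192K\|y-x_j\|^2 . \tag{12}$$

Let $M$ be the set of marked blocks.

Every block that is cut in $X$ or in an ancestor is marked. Indeed, suppose that $j$ is cut in such a box $Y$ at level $W$. Then $Z_j(Y)$ has diameter larger than $W/4$, so it contains some $y$ with $W/8\le\|y-x_j\|\le W$. By Lemma 5(c),

$$\mathcal L_j(y,\lambda_Y)-\mathcal L_j(x_j,\lambda_Y)\le r_j^Y(y)\le KW^2 .$$

By Lemma 5(d), replacing $\lambda_Y$ by $\lambda$ changes the left-hand side by at most $2KW^2$. Since $3KW^2\le192K\|y-x_j\|^2$, we obtain (12).

*Rounding the multiplier.* Round the entries of $\lambda$ down to multiples of $Kw/m$, and call the result $\bar\lambda$. Put $H_j:=\mathcal L_j(\cdot,\bar\lambda)$. The difference $\mathcal L_j(\cdot,\lambda)-H_j$ is $Kw$-Lipschitz.

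For $j\in M$, the cell $Q_j(X)$ is ambiguous for $H_j$ with $\kappa:=200K$. Condition (7) follows from (12). For (6), note that $\ell(X)\le u\le v^*+Kw^2$, while the point in Lemma 5(b) has value at least $v^*$. Thus

$$\mathcal L_j(y,\lambda)-\mathcal L_j(x_j,\lambda)\ge-2K(w+\|y-x_j\|)^2\qquad\text{for all }y\in E_j .$$

The same holds for $H_j$ with $3K$ in place of $2K$.

*Unmarked blocks.* In the notation of Sect. 4.1 for $h=f_j+\bar\lambda^\top g_j$, put

$$\xi_j:=\xi(c_j),\qquad \alpha_j:=\min\{1,\ 2\omega(c_j,4Kw)/w\}.$$

Let $j\notin M$ and $s:=\|x_j-\xi_j\|$. We have $\mathcal L_j(\xi_j,\lambda)\le\mathcal L_j(x_j,\lambda)+Kws$. Since $j$ is not marked, this implies $s<w/8$.

Suppose that $j$ is also pure. As $j\notin S(X)$, relations (4) and (10) show that $x_j$ minimizes $\mathcal L_j(\cdot,\lambda)$ among the points of $E_j$ within distance $w/4$. Because (12) fails, $x_j$ is minimal on all of $E_j$. It is therefore $Kws$-minimal for $H_j$. Lemma 2(a) with $t=4Kw$ gives $s\le\omega(c_j,4Kw)+s/2$. Hence $s\le w\alpha_j$.

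*Signatures.* For each cell $Q$ that meets $E_j$, fix a point $y_j(Q)\in Q\cap E_j$. With $Q_j=Q_j(X)$, define

$$\bar g:=\sum_{j\in M}g_j(y_j(Q_j))+\sum_{j\notin M}g_j(\xi_j),\qquad \Theta:=2m+2+\#M+\sum_{j=1}^n\alpha_j .$$

The preceding estimates and (2) give $|g(\mu)-\bar g|\le w\Theta$. By complementarity in (4),

$$|b^i-\bar g^i|\le w\Theta\qquad\text{whenever }\bar\lambda^i>0 . \tag{13}$$

We now call any tuple $(\bar\lambda,M,(Q_j)_{j\in M})$ a *signature* at level $w$ if

- $\bar\lambda\in[0,\Lambda]^m$ lies on the grid of mesh $Kw/m$,
- each $Q_j$ is ambiguous for $\mathcal L_j(\cdot,\bar\lambda)$ with $\kappa=200K$,
- condition (13) holds.

This definition involves only the data of the problem. We have shown that, on $\mathcal R\cap\mathcal T$, each surviving box of a tame level has a signature. Different boxes have different signatures, by (5) and $S(X)\subseteq M$. Let $V_w$ be the sum of $3^{d\,\#M}$ over all signatures at level $w$. On $\mathcal R\cap\mathcal T$, it bounds the number of children of that level whenever the level is tame.

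*The expectation of $V_w$.* Fix a grid point $\bar\lambda$ with $k$ positive entries, and condition on $c$. The quantities $\bar g$ and $\Theta\ge1$ do not depend on $b$. For given $M$ and $(Q_j)_{j\in M}$, the probability of (13) is therefore at most

$$(2w\Theta\psi/n)^k\le(2w\psi/n)^k\,m!\,e^{\Theta}.$$

Let $a_j$ be the number of ambiguous cells of block $j$. After summation over $M$ and the cells, the contribution of $\bar\lambda$ to $\mathbb E[V_w\mid c]$ is at most

$$(2w\psi/n)^k\,m!\,e^{2m+2}\prod_{j=1}^ne^{\alpha_j}\big(1+3^de\,a_j\big).$$

The $j$-th factor depends only on $c_j$. By Lemmas 2(b) and 3, its expectation is at most

$$1+2\,\mathbb E\alpha_j+3^de^2\,\mathbb Ea_j\le1+CK .$$

By independence, the product has expectation at most $e^{CKn}=e^{CK_0}$, which is a constant. Each entry of $\bar\lambda$ has at most $\Lambda m/(Kw)$ positive values. Summation over the grid gives

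$$\mathbb E\,V_w\le C\Big(1+\frac{\Lambda m}{Kw}\cdot\frac{2w\psi}{n}\Big)^m\le C(1+\psi)^m .$$

*Conclusion.* Let $V$ be the sum of $V_w$ over the first $k_\varepsilon$ levels. Suppose that $\mathcal R\cap\mathcal T$ holds and that $V\le3^{\rho n}$. The root level is tame. If one of these levels is tame, each of its surviving boxes has $3^{d\,\#M}\le V$, and so $\#M\le\rho n$. All blocks cut in this box or in its ancestors are marked, so the next level is tame as well. Hence the algorithm stops within $k_\varepsilon$ levels, and $N(\varepsilon)\le1+V$.

It follows that $\min\{N(\varepsilon),3^{\rho n}\}\le1+V$ on all of $\mathcal R\cap\mathcal T$. Since $e^{\rho^2n/2}\le3^{\rho n}$, Lemma 4 yields

$$\mathbb E\big[1_{\mathcal R}\min\{N(\varepsilon),e^{\rho^2n/2}\}\big]\le1+\mathbb EV+e^{\rho^2n/2}\big(1-\mathbb P(\mathcal T)\big)\le C(1+\psi)^mk_\varepsilon .$$

The assertion follows from (11). □

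*Remark 1* For every $0<t\le e^{n/C}$, Markov's inequality bounds the probability of a regular instance with more than $t$ nodes by $C(1+\psi)^m\log_2(4/\varepsilon)/t$. As $g$ is a sum of $n$ terms, a fixed $\psi$ corresponds to noise of fixed relative size. If $\psi$ grows polynomially in $n$, the bound is still polynomial.

## 5 Discussion of the assumptions

Assumption 1 fixes the scale of the data and requires no derivatives with respect to the non-smooth variables. Definition 1 is LICQ for the nearly active constraints and the bounds, with a modulus of the order that is natural for a sum of $n$ terms. The next example gives a class in which it always holds.

*Example 1* Let $m=d=1$, $E_j=[0,1]$ and $0<\theta_0<1/2$. Suppose that $\frac12\le g_j'\le1$ and $b\ge g(0)+2\theta_0n$. Suppose also that $f_j'<-1$ on $[0,\theta_0]$ and $f_j'>1$ on $[1-\theta_0,1]$. Apart from this and Assumption 1, the functions $f_j$ and $g_j$ are arbitrary.

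No coordinate of a globally minimal point $x^*$ exceeds $1-\theta_0$, because decreasing it would reduce both $f$ and $g$. If some coordinate is below $\theta_0$, increasing it would reduce $f$, so the constraint is active. In that case $\sum_jx_j^*\ge2\theta_0n$. In either case, at least $\theta_0n$ coordinates lie in $[\theta_0,1-\theta_0]$. Thus $x^*$ is $\theta_0/4$-regular for every $c\in[-1,1]^n$.

To show that the hypotheses are needed, we call a family of boxes an *$\varepsilon$-certificate* if it covers the feasible set and each member satisfies $\ell(X)\ge v^*-\varepsilon$. Every branch-and-bound method that works with boxes and with bounds no stronger than $\ell$ must produce such a family.

Algorithm 1 produces one with at most $(2nd+1)N(\varepsilon)$ members. Indeed, the part of a box removed in Step 4 is covered by at most $2nd$ closed slabs, and by (3) each of them has lower bound at least $u$.

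**Proposition 8** *Let $m=d=1$, $E_j=[0,1]$, $g_j(y)=y$ and $f_j(y)=\chi(y)-y$. Let $b$ be uniformly distributed on $[2n/5,3n/5]$, and let $n$ be large.*

(a) *Let $\chi(y)=16(y-\frac14)^2(y-\frac34)^2$ and $c=0$. Then every globally minimal point is $\frac1{80}$-regular. With probability at least $\frac13$, every $\frac1{300n}$-certificate has $2^{\Omega(n)}$ members.*

(b) *Let $\chi(y)=y(1-y)$, and let the $c_j$ be uniformly distributed on $[0,\frac12]$, independently of each other and of $b$. With probability at least $\frac13$, every $\frac1{20}$-certificate has $2^{\Omega(\sqrt n)}$ members.*

The proof uses the parity argument familiar from knapsack problems and is given in Appendix A. In (a) only Assumption 2 is missing. In (b) all assumptions on the data and the distributions hold, so the event $\mathcal R$ cannot be omitted from Theorems 6 and 7.

## 6 Conclusions

Restriction of the right-hand side can deliver more than termination. For regular separable problems with few coupling inequalities and randomly perturbed costs, its upper bounds are accurate enough for range reduction to replace almost all branching. In the probabilistic sense of Theorems 6 and 7, the number of nodes per level then depends neither on the level nor on the number of blocks.

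The results count nodes and assume exact subproblem solutions. Each node involves a dual problem in $m$ variables, whose objective is evaluated by $n$ global minimizations in dimension $d$. It also involves $2dn$ problems of dimension $d$ for range reduction, and one convex problem. We have not analyzed inexact solutions or carried out computational tests.

Our constants are large, and those in Theorem 7 grow at least exponentially with $m$ and $\phi$. We do not know whether the truncation in that theorem can be removed. Coupling equality constraints are not covered.

## Appendix A Proof of Proposition 8

(a) Regularity follows from Example 1 with $\theta_0=1/20$. Put $k:=\lfloor2b-n/2\rfloor$, so that $0.3n-1\le k\le0.7n$. With probability tending to $1/2$, the distance from $b$ to $n/4+\frac12\mathbb Z$ is at least $1/8$. We assume that this is the case.

For a feasible point $x$ we have

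$$f(x)+b=\sum_j\chi(x_j)+\Big(b-\sum_jx_j\Big).$$

Either the slack is at least $1/16$, or the distances of the $x_j$ to $\{\frac14,\frac34\}$ sum to at least $1/16$. The function $\chi$ dominates the squared distance to this set. By the Cauchy–Schwarz inequality, $v^*\ge-b+1/(256n)$.

Consider the $\binom nk$ feasible points with $k$ coordinates equal to $\frac34$ and all others equal to $\frac14$. A box that contains two of them also contains the first one with a further coordinate raised to $\frac34$. It therefore carries a mixture with $g(\mu)=b$ and $f(\mu)=-b$, and it cannot belong to a certificate. Hence at least $\binom nk=2^{\Omega(n)}$ boxes are needed.

(b) Put $k:=\lfloor b\rfloor$. With probability tending to $1/2$, the distance from $b$ to $\mathbb Z$ is at least $1/4$, and again we assume this. Relabel the variables so that $c_1\le\dots\le c_n$. Put $\lambda:=1-c_k\ge\frac12$ and $v_0:=\sum_j\min\{0,c_j-c_k\}-\lambda b$. Then

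$$f(x)=\sum_j\big(\chi(x_j)+(c_j-c_k)x_j\big)+\lambda\Big(b-\sum_jx_j\Big)-\lambda b .$$

The function $\chi$ is at least half the distance to $\{0,1\}$. For a feasible point, these distances and the slack sum to at least $1/4$. Hence $v^*\ge v_0+1/8$.

Let $r:=\lfloor\sqrt n/20\rfloor$. The spacing $s:=c_{k+r}-c_{k-r+1}$ has mean $(2r-1)/(2n+2)\le r/n$. With probability at least $9/10$ we thus have $s\le10r/n$, and so $2rs\le1/20$.

Consider the $\binom{2r}r$ feasible binary points with ones in the first $k-r$ positions and in exactly $r$ of the next $2r$ positions, and zeros elsewhere. As in (a), a box that contains two of them carries a mixture of binary points with $g(\mu)=b$. Its value is at most $v_0+2rs\le v_0+1/20<v^*-1/20$. A certificate therefore has at least $\binom{2r}r=2^{\Omega(\sqrt n)}$ members. For large $n$, the two events used here hold together with probability at least $1/3$. □

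## References

1. Aubin, J.-P., Ekeland, I.: Estimates of the duality gap in nonconvex optimization. Math. Oper. Res. **1**, 225–245 (1976)
2. Auslender, A., Shefi, R., Teboulle, M.: A moving balls approximation method for a class of smooth constrained minimization problems. SIAM J. Optim. **20**, 3232–3259 (2010)
3. Beier, R., Vöcking, B.: Typical properties of winners and losers in discrete optimization. SIAM J. Comput. **35**, 855–881 (2006)
4. Bonnans, J.F., Liu, K., Oudjane, N., Pfeiffer, L., Wan, C.: Large-scale nonconvex optimization: randomization, gap estimation, and numerical resolution. arXiv:2204.02366
5. Borst, S., Dadush, D., Huiberts, S., Tiwari, S.: On the integrality gap of binary integer programs with Gaussian data. arXiv:2012.08346
6. Dey, S.S., Dubey, Y., Molinaro, M.: Branch-and-bound solves random binary IPs in polytime. arXiv:2007.15192
7. Dey, S.S., Molinaro, M., Xu, J.: Probabilistic analysis of dual decomposition on random two-stage stochastic binary packing programs. arXiv:2604.23383
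8. Dey, S.S., Xu, J.: Asymptotically strong dual of smooth nonconvex problems: a smooth Shapley–Folkman perspective. arXiv:2601.19003
9. Du, K., Kearfott, R.B.: The cluster problem in multivariate global optimization. J. Glob. Optim. **5**, 253–265 (1994)
10. Dür, M.: Dual bounding procedures lead to convergent branch-and-bound algorithms. Math. Program. **91**, 117–125 (2001)
11. Falk, J.E., Soland, R.M.: An algorithm for separable nonconvex programming problems. Manag. Sci. **15**, 550–569 (1969)
12. Füllner, C., Kirst, P., Otto, H., Rebennack, S.: Feasibility verification and upper bound computation in global minimization using approximate active index sets. INFORMS J. Comput. (2024). https://doi.org/10.1287/ijoc.2023.0162
13. Füllner, C., Kirst, P., Stein, O.: Convergent upper bounds in global minimization with nonlinear equality constraints. Math. Program. **187**, 617–651 (2021)
14. Kannan, R., Barton, P.I.: The cluster problem in constrained global optimization. J. Glob. Optim. **69**, 629–676 (2017)
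15. Kirst, P., Füllner, C.: On the use of restriction of the right-hand side in spatial branch-and-bound algorithms to ensure termination. Comput. Optim. Appl. **90**, 691–720 (2025)
16. Kirst, P., Stein, O., Steuermann, P.: Deterministic upper bounds for spatial branch-and-bound methods in global minimization with nonconvex constraints. TOP **23**, 591–616 (2015)
17. Mitsos, A.: Global optimization of semi-infinite programs via restriction of the right-hand side. Optimization **60**, 1291–1308 (2011)
18. Ryoo, H.S., Sahinidis, N.V.: A branch-and-reduce approach to global optimization. J. Glob. Optim. **8**, 107–138 (1996)
19. Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM **51**, 385–463 (2004)
20. Starr, R.M.: Quasi-equilibria in markets with non-convex preferences. Econometrica **37**, 25–38 (1969)
21. Vujanic, R., Mohajerin Esfahani, P., Goulart, P.J., Mariéthoz, S., Morari, M.: A decomposition method for large scale MILPs, with performance guarantees and a power system application. Automatica **67**, 144–156 (2016)
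22. Wang, M.: Vanishing price of decentralization in large coordinative nonconvex optimization. SIAM J. Optim. **27**, 1977–2009 (2017)
23. Wechsung, A., Schaber, S.D., Barton, P.I.: The cluster problem revisited. J. Glob. Optim. **58**, 429–438 (2014)
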